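# Local minimizers of the circle packing problem with sparse random conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the largest test problems used to introduce the box-constrained solver GENCAN, $q$ circles of unit diameter must be centered in an $a\times b$ rectangle so that each avoids $k$ others chosen at random. The local minimizers of this model are studied for fixed $k$, with probability tending to one as $q\to\infty$. Although the circles fit in a rectangle of constant length, the supremum of the lengths that admit nonglobal local minimizers is proved to be of order $\log q$, for every fixed $b\ge1$ and every $k\ge k_0(b)$. The upper bound holds for all $k$. When $a\ge5$ and $b\ge3$, every local minimizer with overlaps is shown to have a positive fraction of the circles in contact. It follows that, in a sufficiently long fixed rectangle with $b\ge3$, a random initial point is much closer to a solution than to any nonglobal local minimizer.

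**Keywords:** Box-constrained minimization, circle packing, local minimizers, random graphs, rigidity.

## 1 Introduction

Given sets $I_i\subset\{1,\dots,q\}\setminus\{i\}$, we study the problem

$$\text{Minimize } f(c)=\sum_{i=1}^q\sum_{j\in I_i}\max(0,\,1-\|c^i-c^j\|^2)^2\ \text{ subject to } c^1,\dots,c^q\in[0,a]\times[0,b]. \tag{1}$$

The points $c^i$ are the centers of circles of unit diameter. The *conflict graph* $G$ joins $i$ and $j$ when $j\in I_i$ or $i\in I_j$. A feasible point with $f=0$ is a *packing*. A local minimizer with $f>0$ will be called a *trap*.

Birgin and Martínez [2, Section 6] used (1) to test their active-set method GENCAN. In their large instances, each $I_i$ is a random set of $k\le10$ indices, and up to five million circles share a rectangle with $a\le39$ and $b\le4$. Their local method, started at a random point, found a packing in every case. This suggests a question: how long must the rectangle be for (1) to have no traps? We call the supremum $a^*$ of the lengths that admit a trap the *critical length*.

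When all pairs are in conflict, related questions have been answered for hard discs. Kahle [7], building on Böröczky [3], constructed locally jammed configurations in squares of side proportional to $q$. Baryshnikov, Bubenik and Kahle [1] showed that a mechanically balanced configuration must connect opposite walls. For (1), this argument gives $a^*\le q$, whatever the graph. Spheres that interact along a random graph were studied numerically and by the cavity method, in a periodic box, by Mari, Krzakala and Kurchan [9]. We know of no earlier rigorous bound on $a^*$ that takes advantage of sparsity.

We take the $I_i$ to be independent uniform sets of fixed size $k$. "With high probability" (w.h.p.) means with probability tending to one as $q\to\infty$. Our main result is that

$$a^*=\Theta(\log q)\quad\text{w.h.p., for every fixed } b\ge1 \text{ and every fixed } k\ge k_0(b).$$

Packings exist as soon as $a\ge2k$, because $G$ can be colored with $2k+1$ colors. So traps survive far beyond the length needed for packing, but disappear far below the bound $q$. Some restriction on $k$ is necessary: for $k=1$ there are no traps if $a\ge5$ and $b\ge3$.

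The logarithm appears because small subgraphs of $G$ are almost forests, and a forest can hold its circles in place only by branching exponentially. To attain the bound, we join the ends of the rectangle by trees of logarithmic depth. Their leaves rest on two dense structures that contain a positive fraction of all the circles.

Section 2 contains three preliminary lemmas. In Section 3 we prove the upper bound, show that traps are large and discuss random initial points. In Section 4 we construct a rigid pattern, and in Section 5 we find it in $G$. Section 6 lists limitations and open questions.

## 2 Contacts and conflicts

Points of the plane are written $(x,y)$, norms are Euclidean, and the sides of the rectangle are called *walls*. A *contact* is an edge of $G$ of length at most 1. The *contact graph* consists of the contacts and their endpoints.

The first lemma is the usual local jamming condition, adapted to contacts that exert no force.

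**Lemma 2.1.** *For every trap there is a trap $c$ whose contact graph $H$ is contained in that of the first and satisfies:*

(J) *If a vertex $v$ of $H$ can move in the direction $e\ne0$ without leaving the rectangle, then it has a neighbor $w$ in $H$ with $\langle c^w-c^v,e\rangle>0$.*

*In particular, every interior vertex of $H$ has neighbors in at least three distinct positions, and $H$ has a vertex in every closed vertical strip of width 1 of the rectangle.*

*Proof.* Take a relatively open neighborhood of the given trap on which it is a minimizer and no new contacts appear. Among the minimizers in this neighborhood, choose $c$ with the fewest contacts. If (J) fails, a small move of $v$ along $e$ strictly lengthens all its contacts and creates none. This either decreases $f$, or preserves $f$ and removes contacts. Both are impossible.

For any two vectors in the plane, some $e\neq 0$ has nonpositive inner product with both. This gives the three positions. Finally, repeated use of (J) with $e=(\pm1,0)$ gives a path from the left wall to the right wall. □

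Let $Z_d$ consist of the vertices of $G$ of degree greater than $d$, together with their neighbors. The next estimates are standard.

**Lemma 2.2.** *Fix $k$ and $\varepsilon\in(0,1)$, and define $\eta=\eta(k,\varepsilon)$ by $\mathrm e(2\mathrm ek)^{1+\varepsilon}\eta^\varepsilon=1/2$. There is $C_k$ such that, w.h.p.:*

(i) *every nonempty set $S$ of at most $\eta q$ vertices spans fewer than $(1+\varepsilon)|S|$ edges;*

(ii) *$\sum_v\deg(v)^4\le C_kq$, and so $|Z_d|\le2C_kq/d^3$ for all $d\ge1$.*

*Proof.* Any $t$ given relations $j\in I_i$ hold simultaneously with probability at most $(2k/q)^t$. With $t=\lceil(1+\varepsilon)s\rceil$, the probability that (i) fails for a set of size $s\le\eta q$ is at most

$$\binom qs\binom{s^2}{t}\Big(\frac{2k}q\Big)^t\le\big[\mathrm e(2\mathrm ek)^{1+\varepsilon}(s/q)^\varepsilon\big]^s.$$

This is at most $2^{-s}$ and tends to zero for each fixed $s$. So the sum over $s$ tends to zero.

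The degree of $v$ is at most $k+\#\{i: v\in I_i\}$. For two distinct vertices these counts converge, with all joint moments, to independent Poisson variables. Chebyshev's inequality gives (ii). □

**Lemma 2.3.** *Let $d\ge2k$ be an integer and $a\ge8d$. Suppose that all circles have feasible positions, and let $F$ be disjoint from $Z_d$. Then the circles outside $F$ can be moved, each by at most $4d$, so that every edge not contained in $F$ has length at least 2.*

*Proof.* Remove the circles outside $F$. Every set $S$ spans at most $k|S|$ edges, so the vertices of degree greater than $d$ can be ordered with at most $2k$ earlier neighbors each. They have no neighbors in $F$. Reinsert them in this order, and then reinsert the others.

Each circle finds at most $d$ neighbors already in place. Consider $d+1$ feasible points on a horizontal line, spaced 4 apart and starting at its old position. Each neighbor is at distance less than 2 from at most one of them, so one point is available. □

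## 3 Absence of traps

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every fixed $k$, w.h.p. problem (1) has no trap for any $b\ge1$ and $a\ge Ck^{10}\log q$.*

*Proof.* Assume Lemma 2.2(i) with $\varepsilon=1/9$, so that $\eta$ is a constant multiple of $k^{-10}$. Suppose there is a trap, and take $H$ from Lemma 2.1. Put $R=\lceil170\log q\rceil$ and let $[x-R,x+R]\subset(0,a)$. Let $S_r$ be the set of vertices of $H$ whose abscissa is within $r$ of $x$. Then $S_1\neq\emptyset$. We claim that $|S_R|>\eta q$.

Let $1\le r\le R-2$. Each vertex of $S_{r+1}$ has neighbors in $H$ strictly to its left and strictly to its right. A vertex of $S_r$ of degree 2 lies on a horizontal wall, and one of its two neighbors is off that wall. The edge to this neighbor is not vertical and $b\ge1$. So the neighbor is interior and has degree at least 3.

Give each vertex of $S_{r+1}$ a charge equal to its degree. Let those of degree at least 3 pass $1/4$ to each neighbor of degree 2 in $S_r$. All charges remain nonnegative, and those in $S_r$ become at least $9/4$. All edges of $H$ that meet $S_{r+1}$ lie in $S_{r+2}$. Hence $S_{r+2}$ spans at least $\frac98|S_r|$ edges.

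If $|S_R|\le\eta q$, Lemma 2.2 now gives $|S_{r+2}|\ge\frac{81}{80}|S_r|$. Iterating, we get $|S_R|>q$ for large $q$, which is absurd. This proves the claim.

If $a\ge(2R+1)\lceil1/\eta\rceil$, the claim applies to $\lceil1/\eta\rceil$ disjoint intervals and produces more than $q$ circles. □

Next we show that a trap cannot be confined to a few circles.

**Theorem 3.2.** *Let $a\ge5$ and $b\ge3$. For an arbitrary conflict graph, the contact graph of every trap has a nonempty subgraph with at least $1.005$ edges per vertex. Consequently, there are no traps if $k=1$. For every fixed $k$, w.h.p. every trap has more than $\eta(k,0.005)\,q$ circles in contact.*

*Proof.* Take $c$ and $H$ from Lemma 2.1. By (J), a vertex of degree 1 (a leaf) lies at a corner, and its neighbor is interior. Let $H'$ be $H$ without its leaves. An interior vertex is within distance 1 of at most one corner. So $H'$ is nonempty and has minimum degree at least 2.

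Call a vertex *thin* if its degree in $H'$ is 2. A thin vertex either lies on a wall or is an interior vertex adjacent to a leaf. Let $Q$ be a component of the subgraph induced by the thin vertices. We show that $Q$ is a path with at most 66 vertices. We may assume $|Q|\ge3$.

By (J), no three consecutive vertices of $Q$ lie on the same wall. So no three consecutive vertices satisfy $1\le x\le a-1$. By symmetry, we may suppose that some vertex of $Q$ has $x<1$. Since $a\ge5$, all of them then have $x<3$.

Each vertex of $Q$ has a neighbor strictly to its right, and this neighbor is not a leaf. Thus $Q$ is not a cycle. Along $Q$, the abscissa strictly decreases and then strictly increases, with a possible tie at the minimum. After deleting at most two vertices on the left wall, we can partition the rest into at most two paths with monotone abscissa.

Since $b\ge3$, each of these paths lies entirely in $y<1$ or entirely in $y>b-1$. Applying (J) toward the opposite horizontal wall, we split it in the same way into at most two paths with monotone ordinate. Each resulting piece has length less than $3+1$. So it has at most seven edges longer than $1/2$.

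Every inner vertex $v$ of a piece meets such an edge. Otherwise, take a unit vector $e$ along the wall if $v$ is on a wall, and orthogonal to the segment from $v$ to its corner if not. Move $v$ to $c^v+te$. The terms of $f$ that involve leaves do not increase. Each of the two other contacts, with difference vector $z$, contributes a positive multiple of a function whose second derivative at $t=0$ is

$$8\langle z,e\rangle^2-4(1-\|z\|^2)\le-1.$$

So $f$ decreases for one sign of every small $t\ne0$, a contradiction. Each piece therefore has at most 16 vertices, and $|Q|\le66$.

Let $D$ be the sum of the degrees in $H'$ of the vertices that are not thin. There are at most $D/2$ thin paths, so $|V(H')|\le33D+D/3$. Hence

$$|E(H')|-|V(H')|\ge D/6\ge|V(H')|/200.$$

If $k=1$, no subgraph has more edges than vertices. The last assertion follows from Lemma 2.2. □

**Theorem 3.3.** *For every $k$ there is $\rho>0$ with the following property. Given $\varepsilon>0$, fix $b\ge3$ and $a$ sufficiently large in terms of $k$ and $\varepsilon$. Let $c_0$ be a uniform feasible point, independent of $G$. Then, w.h.p., there is a packing within distance $\varepsilon\sqrt q$ of $c_0$ and no trap within distance $\rho\sqrt q$.*

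*Proof.* Call an edge *close* if its length at $c_0$ is at most 3. Each of the $kq$ choices that form the sets $I_i$ gives a close edge with probability at most $9\pi/(ab)$. Choices made by different circles have covariance $O(1/q)$. So, w.h.p., at most $20kq/a$ circles lie on close edges.

Suppose that $\|c-c_0\|\le\rho\sqrt q$. At most $\rho^2q$ circles have moved by more than 1. By Hölder's inequality and Lemma 2.2(ii), they have at most $\rho^{3/2}C_k^{1/4}q$ neighbors. Every other circle in contact lies on a close edge. The number of circles in contact is therefore at most

$$(\rho^2+\rho^{3/2}C_k^{1/4}+20k/a)\,q.$$

For small $\rho$ and large $a$, Theorem 3.2 shows that $c$ is not a trap.

Now use Lemma 2.3 to move the circles that belong to $Z_d$ or lie on close edges. This gives a packing at squared distance at most $16d^2(2C_k/d^3+20k/a)q$ from $c_0$. It remains to choose first $d$ and then $a$ large. □

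## 4 A rigid pattern

In this section $b\ge1$ is fixed, and the constants of the construction depend only on $b$. All edges will have unit length. Distinct vertices of the pattern may occupy the same position.

Put $\theta=b-\lfloor b\rfloor$. Choose $g\in\{\theta,1+\theta\}$ such that

$$\omega=\sqrt{4-g^2}\quad\text{is irrational.}$$

This is possible. If both roots were rational, $\theta$ would be rational, and $\theta/2$ and $(1+\theta)/2$ would be coordinates of rational points of the unit circle. Such coordinates have odd denominators, so they cannot differ by $1/2$. Note that $g>0$ and that $b-g$ is an integer.

The *lower rows* are the horizontal lines at heights $0,1,\dots,b-g$. The *upper rows* are their reflections under $y\mapsto b-y$.

A *staircase* is a list $0<\sigma_1<\dots<\sigma_n<1$ with sum $b$. We write $\kappa_i=\sqrt{1-\sigma_i^2}$. A *state* is a set $S\subset\{1,\dots,n\}$, and its height is $\sum_{i\in S}\sigma_i$. The staircase is *admissible* if the following two conditions hold.

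1. Every nonempty proper state lies above some lower row, at a vertical distance in $(0,1)$.
2. Every lower row arises in this way from a state $\{1,\dots,j\}$ with $0<j<n$.

Taking complements gives the corresponding properties for upper rows.

If $g=1+\theta$, every staircase with $n=\lfloor b\rfloor+1$ is admissible, because a nonempty proper state of size $j$ has height in $(j-1,j)$. If $g=\theta$, it suffices that all $\sigma_i<\theta$ and that no nonempty proper state have integer height. So admissible staircases exist, and admissibility is an open condition.

Approximate the $\kappa_i$ of an admissible staircase by rationals, and rescale them by a common factor near 1 to restore $\sum\sigma_i=b$. We obtain an admissible staircase $\mathcal A$ whose $\kappa_i$ are integer multiples of some $\tau\in(0,1/10)$. Fix also a nearby admissible staircase $\mathcal A'$ for which $\kappa_1'/\kappa_1$ is irrational.

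**Algorithm 4.1: Growth rules**

The root lies on the bottom wall, in state $\emptyset$. Each vertex inherits the staircase of its parent, except that a vertex in state $\emptyset$ may switch from $\mathcal A$ to $\mathcal A'$.

**Step 1.** *Regular children*

Let $v$ have state $S$. If $S\ne\{1,\dots,n\}$, its *up-child* is obtained by adding the smallest missing index $i$ and moving by $(-\kappa_i,\sigma_i)$. If $S\ne\emptyset$, its *down-child* is obtained by removing the smallest present index $i$ and moving by $(-\kappa_i,-\sigma_i)$.

**Step 2.** *Optional cut*

If $v$ is an up-child with a proper state, its down-child may be replaced by a *lower leaf*. This is the point at unit distance from $v$, to its left, on the nearest lower row below $v$. Symmetrically, if $v$ is a down-child with a nonempty state, its up-child may be replaced by an *upper leaf*.

**Step 3.** *Optional stop*

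A vertex other than the root may be declared a lower leaf if it is on the bottom wall, and an upper leaf if it is on the top wall.

**Remarks.** To *close* a vertex, we cut repeatedly along the remaining regular children until a wall is reached, and stop there. The resulting leaves are within horizontal distance $n$ of the vertex.

Let $e_v$ be the unit vector from $v$ to its parent, with $e_v=(1,0)$ at the root. Its first coordinate is positive. Its second coordinate is positive at lower leaves and negative at upper leaves. At every other vertex,

$$e_v=\alpha e+\alpha'e',\qquad \alpha,\alpha'>0,\qquad e,e'\text{ linearly independent}. \tag{2}$$

Here $(e,e')=(e_w,e_{w'})$ if $v$ has two children $w,w'$. If $v$ is on a wall and has the child $w$, then $e=e_w$ and $e'$ is the inward normal. To check (2), observe that consecutive up-steps add increasing indices, and so become strictly steeper. The same holds for consecutive down-steps. The wall case follows from the signs of the coordinates.

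The next lemma says that errors at the leaves are not amplified, however deep the tree is.

**Lemma 4.1.** *There is $\delta\in(0,1/10)$ with the following property. Move each leaf of a finite tree generated by Algorithm 4.1 horizontally by at most $\delta$. Then the other vertices can be moved by at most $1/10$, within $0\le y\le b$, so that the edges have unit length, wall vertices stay on their walls, and (2) and the signs above are preserved. The new position of a vertex depends only on its subtree and the displacements of the leaves of that subtree.*

*Proof.* Only finitely many heights and edge directions occur. So there is $r\in(0,1/10)$ such that displacements of at most $r$ preserve the signs, preserve (2) with uniformly independent $e,e'$, and keep the vertices with two children off the horizontal walls.

Move the leaves at constant speed during the time interval $[0,1]$. While all displacements are at most $r$, the implicit function theorem determines the motion of each vertex from that of its children. Define

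$$\xi_v=\langle\dot c^v,e_v\rangle/(e_v)_1.$$

At leaves and wall vertices this is the horizontal velocity. If $w$ is a child of $v$, the unit length condition gives

$$\langle\dot c^v,e_w\rangle=\xi_w\,(e_w)_1. \tag{3}$$

Thus $\xi_v=\xi_w$ at a wall vertex. At a vertex with two children, (2) and (3) show that $\xi_v$ is a convex combination of $\xi_w$ and $\xi_{w'}$. Hence $|\xi_v|\le\delta$ everywhere.

By (3), $\|\dot c^v\|\le C\delta$, with $C\ge1$ independent of the tree. For $\delta=r/(2C)$, the motion continues up to time 1. □

We now define the structure on which the leaves will rest. If two positive numbers have irrational ratio, their nonnegative integer combinations come within $\delta$ of every sufficiently large number. So we can fix $z>n+2$, and then an integer $M>(z+1)/\omega$, such that every point of $[z-n-1,z]$ is within $\delta$ of some $i+j\omega$ with $0\le i,j\le M$.

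For integers $0\le i,j\le M$ and $0\le y\le b-g$, the *core* has lower and upper vertices

$$L_{ijy}=(i+j\omega,\ y),\qquad U_{ijy}=(i+j\omega,\ y+g).$$

Its remaining vertices and its edges are as follows, whenever the indices are in range.

- Vertical edges join $L_{ijy}$ to $L_{i,j,y+1}$, and $U_{ijy}$ to $U_{i,j,y+1}$.
- Horizontal edges join $L_{i0y}$ to $L_{i+1,0,y}$, and $U_{i0y}$ to $U_{i+1,0,y}$.
- A *cross* vertex is joined to $L_{ijy}$, $U_{ijy}$, $L_{i,j+1,y}$ and $U_{i,j+1,y}$. It lies at the center of the rectangle they form, whose diagonals have length 2.

The lower and upper vertices with $j=M$ are the *ports*. Let $P$ be their number.

**Algorithm 4.2: Construction of the pattern**

A large constant $x_0$ and an integer $N>x_0/\tau$ are given.

**Step 1.** *Trunk*

Starting at $(N\tau,0)$, generate regular children with the staircase $\mathcal A$. Suspend each branch at its first vertex with abscissa at most $x_0$. Call this vertex a *tip*.

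**Step 2.** *Reaching the ports*

Below each tip, choose $P$ descendants in state $\emptyset$, none an ancestor of another. They exist within $2P+n$ generations. Assign one to each port.

From the assigned descendant, follow the loop $\emptyset\to\{1\}\to\emptyset$, first $p$ times with $\mathcal A$ and then $p'$ times with $\mathcal A'$. Continue with $\mathcal A'$. For a lower port, go up to the state $\{1,\dots,j\}$ that gives its row, and cut. For an upper port, go up to the top wall and proceed symmetrically.

The loops move left by $2p\kappa_1+2p'\kappa_1'$. Since $x_0$ is large, we can choose $p,p'$ so that the leaf is within $\delta$ of the port.

**Step 3.** *Remaining branches*

Continue every other branch regularly until its abscissa first falls below $z$, and close it there. In Steps 2 and 3, make identical choices below tips with the same abscissa and state.

**Step 4.** *Adjustment*

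Move each leaf of Step 2 to its port. Move every other lower or upper leaf to a core vertex of the same kind, on its row and within distance $\delta$. Again make identical choices below identical tips. Apply Lemma 4.1, and let $\bar x$ be the new abscissa of the root.

**Step 5.** *Reflection*

Put $a_N=2\bar x+1$. Add the mirror image of the tree and the core in the line $x=a_N/2$. Join the two roots, and call the resulting tree $T$.

The *pattern* $\Gamma$ is obtained from $T$ and the two cores by identifications. Each leaf is identified with its core vertex. In each half, vertices of Step 1 with the same original abscissa and state are identified, and so are their corresponding descendants. By Lemma 4.1, identified vertices have the same position. Thus $\Gamma$ lies in $[0,a_N]\times[0,b]$, and there is a natural map $T\to\Gamma$. Also,

$$|a_N-2N\tau-1|\le1/5. \tag{4}$$

**Lemma 4.2.** *There are constants $\Delta,\lambda,C>0$ and an integer $B\ge2\Delta^2$ such that, for all large $N$ and $\bar h=\lfloor N\tau/3\rfloor$:*

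(i) *every disc of radius 2 contains at most $\Delta$ vertices of $\Gamma$;*

(ii) *each of the $2P$ ports is the image of at least $\lambda|T|$ leaves;*

(iii) *every leaf has depth at least $2\bar h+1$ in its half of $T$, and $|T|\le C2^N\le B^{\bar h}$.*

*Proof.* The original abscissae in Step 1 belong to $\tau\mathbb Z$. So there are boundedly many kinds of tips, each with a subtree of bounded size. The cores also have bounded size, and (i) follows.

In the trunk, no two consecutive vertices have a single child. Hence $|T|$ is at most a constant times the number of tips. Each tip has a descendant at every port of its half, which gives (ii).

Each trunk edge advances by at least $\tau$, so each half has at most $2^N$ tips. Each edge advances by at most 1, so leaves have depth at least $N\tau-x_0$. This gives (iii). □

A *realization* of $\Gamma$ in $G$ is a vertex set $F$ with a map $\pi:F\to V(\Gamma)$ such that:

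(R1) Adjacent vertices of $F$ have images at distance at least 1.

(R2) Every core vertex has a preimage. If $\pi(v)$ is joined by a core edge to $p$, then $v$ has a neighbor in $\pi^{-1}(p)$.

(R3) Every $v$ whose image is a port, or lies outside the cores, belongs to a copy of $T$. Here a *copy* is a graph homomorphism $T\to G[F]$ whose composition with $\pi$ is the natural map.

**Lemma 4.3.** *Suppose that $G$ has a realization with $F\cap Z_d=\emptyset$, where $d\ge2k$ and $a_N>8d$. Then, for every $a<a_N$ sufficiently close to $a_N$, problem (1) has both a packing and a trap.*

*Proof.* We use the first-order rigidity method for packings; see [4]. Place each $v\in F$ at $\bar c^v=\pi(v)$, in the rectangle of length $a_N$. Let $f_F$ be the part of $f$ that involves only $F$. By (R1), $f_F(\bar c)=0$.

We claim that this zero is isolated. Otherwise, a limit of normalized differences gives $u\ne0$ that points out of no wall and satisfies

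$$\langle u^v-u^w,\ \bar c^v-\bar c^w\rangle\ge0\quad\text{on all edges of unit length.} \tag{5}$$

Consider the circles in the left core. We first show that

$$u_1\ge0,\ u_2\ge0\ \text{ at lower vertices},\qquad u_1\ge0,\ u_2\le0\ \text{ at upper vertices}. \tag{6}$$

By (R2), vertical paths lead to the bottom or the top wall, and (5) along them gives the signs of $u_2$. Horizontal paths to the left wall give $u_1\ge0$ when $j=0$. A circle at $L_{i,j+1,y}$ is joined, by a straight path through a cross, to a circle at $U_{ijy}$. By (5) and induction on $j$, it satisfies $\omega u_1-gu_2\ge0$, so $u_1\ge0$. Upper vertices are symmetric. This proves (6).

Now take a copy of $T$. In its left half,

$$\langle u^v,e_v\rangle\ge0,\quad\text{with equality only if } u^v=0. \tag{7}$$

At the leaves this follows from (6). It passes from children to parents by (2), (5) and the wall conditions.

So $u_1\ge0$ at the left root and, symmetrically, $u_1\le0$ at the right root. By (5) for the central edge, both values vanish. Then $u=0$ at both roots by (7). If $u$ vanishes at a parent, (5) and (7) make it vanish at each child. By (R3), $u$ therefore vanishes outside the cores and at all circles on ports.

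We continue by decreasing induction on $j$. A circle at $L_{ijy}$ is joined by a straight path to one at $U_{i,j+1,y}$, where $u=0$. So it satisfies $\omega u_1+gu_2\le0$, and (6) gives $u=0$. Upper vertices are symmetric. Finally, each cross circle has four neighbors with $u=0$, in two independent pairs of opposite directions, so $u=0$ there too. The right core is treated in the same way. This contradiction proves the claim.

Choose a small closed ball about $\bar c$ that contains no other feasible zero of $f_F$. On the feasible part of its boundary, $f_F\ge f_0>0$. For $a<a_N$ close to $a_N$, the horizontal contraction of $\bar c$ by the factor $a/a_N$ lies in the ball and has value less than $f_0$.

So, for the rectangle of length $a$, the minimum of $f_F$ over the ball is attained away from the boundary of the ball. This minimum is positive, because $\bar c$ is no longer feasible. Insert the remaining circles by Lemma 2.3. Their terms vanish in a neighborhood, so we obtain a trap. Lemma 2.3 with $F=\emptyset$ gives a packing. □

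## 5 Traps in long rectangles

We first select classes of vertices of $G$ with prescribed adjacencies. This will prevent unwanted overlaps.

**Lemma 5.1.** *Fix $\beta\in(0,1)$ and a loopless graph on $m$ vertices, called types. For every sufficiently large fixed $k$, w.h.p. $G$ has disjoint classes $V_t$, one for each type, of size $s=\lfloor q/(2km)\rfloor$, such that:*

(i) *there are no edges within a class or between classes of nonadjacent types;*

(ii) *any two sets of at least $\beta s$ vertices, in classes of adjacent types, are joined by an edge.*

*Proof.* Put $K=\lceil2/\beta^2\rceil$ and fill the classes in order. At each trial, take an unexamined vertex $v$ that belongs to no set $I_w$ of a selected vertex $w$, and reveal $I_v$. Select $v$ if $I_v$ contains exactly $K$ vertices of each earlier class of adjacent type, and no other selected vertex. This ensures (i).

At most $kms\le q/2$ vertices are ever excluded, so $\lfloor q/2\rfloor$ trials are available. The selected vertices form a fraction at most $1/(2k)$ of all vertices. Suppose there are $r$ earlier adjacent classes and $k\ge2mK$. Then the conditional probability of selection is at least

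$$(1-o(1))\frac{(k/2)^{rK}}{(K!)^r(2km)^{rK}}\Big(1-\frac1{2k}\Big)^k\ \ge\ p:=\tfrac14(4mK)^{-mK}.$$

If also $k\ge2/p$, the required $ms\le pq/4$ selections occur w.h.p.

Given the past and its selection, a vertex has a uniform set of $K$ neighbors in each earlier adjacent class. Index each class by order of selection. A union bound shows that (ii) fails with probability at most $m^24^s(1-\beta)^{K\beta s}=o(1)$. □

The difficult part of a realization is (R3), since *every* circle on a port must lie on a copy of $T$. We use the tree extension argument of Friedman and Pippenger [6], with the rollback technique described in [5]. See [8] for a colored version. The idea of covering a prescribed set in stages, by connections of increasing length, is taken from Montgomery [10]. Everything we need is proved below.

**Theorem 5.1.** *For every $b\ge1$ there are $k_0$ and $c_b>0$ with the following property. For each fixed $k\ge k_0$ there is $a_0$ such that, w.h.p., every interval of length 1 in $[a_0,\,c_b\log q]$ contains a value of $a$ for which (1) has both a packing and a trap. Together with Theorem 3.1, this gives*

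$$c_b\log q-1\le a^*\le Ck^{10}\log q\qquad\text{w.h.p.}$$

*Proof.* Let $N$ be large enough for Lemma 4.2, with $N\le\frac13\log_2q$. Then $\bar h|T|=o(q)$, uniformly in $N$.

*Types.* Color $\Gamma$ so that distinct vertices at distance at most 2 have different colors, and each core vertex has a color of its own. By Lemma 4.2(i), a palette independent of $N$ suffices.

A type is a pair $(\chi,A)$, where $\chi$ is a color and $A$ is a set of other colors. Two types $(\chi,A)$ and $(\chi',A')$ are adjacent if $\chi\in A'$ and $\chi'\in A$. Let $m$ be the number of types. The type of a vertex of $\Gamma$ consists of its color and the set of colors of its neighbors. Adjacent vertices have adjacent types. Moreover,

$$\text{vertices of adjacent types are at distance at least 1.} \tag{8}$$

Indeed, suppose that $p$ and $p'$ violate (8). Some neighbor of $p$ has the color of $p'$ and is within distance 2 of $p'$. It must be $p'$ itself, so the distance from $p$ to $p'$ is 1, a contradiction.

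*Constants.* Put $D=B+4$, and choose $\gamma,\beta>0$ with

$$\big[2P(6\Delta^3/\lambda+1)+4\big]\gamma\le\tfrac14,\qquad 10m(m+D)\beta\le\gamma. \tag{9}$$

Lemma 5.1 determines $k_0$ and provides the classes $V_t$. By Lemma 2.2, we can fix $d\ge2k$ such that $|Z_d|\le\beta s$ w.h.p. These two events do not depend on $N$, and the rest of the proof is deterministic.

Put $\mu=\lceil m\beta s\rceil$. A *$t$-set* is a set of vertices whose types are adjacent to $t$. By Lemma 5.1(ii),

$$\text{a $t$-set of size at least $\mu$ is adjacent to all but at most $\beta s$ vertices of $V_t$.} \tag{10}$$

*Expansion.* Shrink the classes of the types of core vertices to size $\lfloor\gamma s\rfloor$. Delete $Z_d$ from all classes. While some $t$-set $X$ with $|X|\le2\mu$ has fewer than $D|X|$ neighbors in $V_t$, delete $X$ and charge it to $t$.

Suppose that the union of the sets charged to some $t$ reaches size $\mu$, and consider the first time this happens. The union has at most $3\mu$ vertices, and so at most $3D\mu$ remaining neighbors in $V_t$. At most $3m\mu$ vertices have been charged in all. By (10),

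$$\lfloor\gamma s\rfloor\le2\beta s+3(m+D)\mu,$$

which contradicts (9). So the deletions remove fewer than $\gamma s/2$ vertices. Afterwards, every $t$-set $X$ with $|X|\le2\mu$ has at least $D|X|$ neighbors in $V_t$.

Put the remaining vertices of the core classes in $F$, and let $\pi$ send them to their core vertices. This gives (R2).

*Extension and rollback.* Vertices of the other classes will be marked as *used*. Each used vertex has a neighbor designated as its *sponsor*. Let $p_t(v)$ be the number of vertices of $V_t$ sponsored by $v$. For each noncore type $t$ and each $t$-set $X$ with $|X|\le2\mu$, we maintain

$$\Phi_t(X):=\#\{\text{unused neighbors of $X$ in }V_t\}-\sum_{v\in X}(D-p_t(v))\ \ge0. \tag{11}$$

This holds initially. Releasing a used vertex preserves it: if the sponsor is in $X$, both terms increase by one.

Suppose that at most $s/2$ vertices are used, that the type of $v$ is adjacent to $t$, and that $p_t(v)<D$. We claim that $v$ can sponsor a new vertex of $V_t$ while preserving (11).

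Call a $t$-set $X$ *tight* if $|X|\le2\mu$ and $\Phi_t(X)=0$. If $\mu\le|X|\le2\mu$, then (9) and (10) give $\Phi_t(X)\ge s/4-2D\mu>0$. So tight sets have size less than $\mu$. Since $\Phi_t$ is submodular, a union of tight sets is tight. Let $Y$ be the union of those that omit $v$. The inequality $\Phi_t(Y\cup\{v\})\ge0$ gives an unused neighbor $w\in V_t$ of $v$ that is not adjacent to $Y$.

Let $v$ sponsor $w$. This leaves $\Phi_t$ unchanged on sets that contain $v$ and on subsets of $Y$. The other sets were not tight, and they lose at most one. The claim follows.

We can therefore embed copies of $T$ one vertex at a time, respecting types. For a leaf, take any neighbor in the appropriate core class. To start a copy, let its first vertex be sponsored by a noncore vertex that currently sponsors nothing. Apart from the temporary sets below, no vertex sponsors more than four others.

*Covering.* Treat the $2P$ ports in turn. A vertex in the class of the current port is *uncovered* until a leaf is mapped to it. Put $w_h=\lceil\gamma sB^{-h}\rceil$. For $h=1,\dots,\bar h$, stage $h$ reduces the number of uncovered vertices from at most $\gamma sB^{1-h}$ to less than $w_h$. We stop if none remain, so we may assume that $\gamma sB^{1-h}\ge1$.

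Classify the leaves of $T$ at this port by the walk in $\Gamma$ traced by the last $2h+1$ edges leading to them. By Lemma 4.2, one walk accounts for at least $\lambda|T|\Delta^{-2h-1}$ leaves. Call their $(2h+1)$-th ancestors *stubs*. The stubs are distinct, because siblings have different images in $\Gamma$. They all have the same abscissa, so their subtrees are disjoint.

Start the fewest new copies of $T$ that provide $3\gamma sB^{1-h}$ stubs. Embed everything except the descendants of the stubs. When complete, these copies will use at most

$$3\gamma s\,\Delta^3\lambda^{-1}(\Delta^2/B)^{h-1}+|T| \tag{12}$$

vertices.

While at least $w_h$ vertices are uncovered, at least $w_h$ stubs are still available. Starting from $w_h$ such stubs, grow sets of sizes $w_{h-1},\dots,w_0$ along the first $h$ edges of the chosen walk. Each vertex sponsors at most $B$ new ones. Starting from $w_h$ uncovered vertices, do the same backward along the last $h$ edges.

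The two final sets have adjacent types and size $w_0\ge\beta s$, so an edge joins them. Tracing sponsors gives a path from a stub to an uncovered vertex. Keep it as the image of the corresponding path of $T$, and release all other temporary vertices. This spends one stub and covers one vertex. At the end of the stage, complete all its copies.

After stage $\bar h$, at most $\gamma sB^{-\bar h}$ vertices are uncovered. Give each of them its own copy of $T$, embedded outward from a leaf mapped to that vertex. Since $|T|\le B^{\bar h}$, this uses at most $\gamma s$ vertices.

*Counting.* Sum (12) over the stages and the ports, using $B\ge2\Delta^2$. All the copies together use at most $2P(6\Delta^3/\lambda+1)\gamma s+o(s)$ vertices. The temporary sets never contain more than $4\gamma s+2\bar h$ vertices. By (9), the total stays below $s/2$, which justifies all the extensions.

Add the used vertices to $F$, with their natural images in $\Gamma$. The covering gives (R3), and Lemma 5.1(i) with (8) gives (R1). So Lemma 4.3 applies to every $N$ in our range with $a_N>8d$. By (4), consecutive values of $a_N$ differ by less than 1. The theorem follows with $c_b=\tau/2$ and $a_0$ large. □

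## 6 Final remarks

Bounded degree alone does not give a logarithmic critical length. Let $b$ be an integer, and let $G$ be a square grid with $b+1$ rows. In its natural position, every row and every column runs from wall to wall, so (5) forces $u=0$. The contraction in the proof of Lemma 4.3 then gives traps at lengths just below $q/(b+1)-1$, although $G$ is bipartite.

Theorems 3.2 and 3.3 offer a partial explanation of the success reported in [2]: under their hypotheses, traps are large and lie far from a random initial point. They do not prove that GENCAN converges to a packing. Its iterates may leave the ball of Theorem 3.3, and stationary points that are not minimizers exist, for example when all centers coincide. Our results are also asymptotic, with large constants, and do not decide whether the particular instances of [2] have traps.

Several questions remain open. Theorem 5.1 gives traps for some lengths in each unit interval, and we do not know whether they exist for all lengths in that range. The smallest possible $k_0(b)$ is unknown, as is the true dependence of $a^*/\log q$ on $k$. Finally, Theorem 3.1 applies to squares, but the lower bound uses a fixed width. The order of the critical side of a square is not determined here.

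## References

[1] Y. Baryshnikov, P. Bubenik and M. Kahle. Min-type Morse theory for configuration spaces of hard spheres. *International Mathematics Research Notices* 2014, pp. 2577–2592 (2014).

[2] E. G. Birgin and J. M. Martínez. Large-scale active-set box-constrained optimization method with spectral projected gradients. *Computational Optimization and Applications* 23, pp. 101–125 (2002).

[3] K. Böröczky. Über stabile Kreis- und Kugelsysteme. *Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica* 7, pp. 79–82 (1964).

[4] R. Connelly. Rigidity of packings. *European Journal of Combinatorics* 29, pp. 1862–1871 (2008).

[5] N. Draganić, M. Krivelevich and R. Nenadov. Rolling backwards can move you forward: on embedding problems in sparse expanders. arXiv:2007.08332 (2020).

[6] J. Friedman and N. Pippenger. Expanding graphs contain all small trees. *Combinatorica* 7, pp. 71–76 (1987).

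[7] M. Kahle. Sparse stable configurations of hard discs in a box. arXiv:0908.1830 (2009).

[8] B. Lund and C. Xu. Embedding edge-colored graphs in expanders with roll-back. arXiv:2501.14286 (2025).

[9] R. Mari, F. Krzakala and J. Kurchan. Jamming versus glass transitions. *Physical Review Letters* 103, 025701 (2009).

[10] R. Montgomery. Spanning trees in random graphs. *Advances in Mathematics* 356, 106793 (2019).
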